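# Aggregate-Feedback Bandits: Exact Minimax Asymptotics and Same-Horizon Stopped Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax regret in dense top-$k$ bandits with aggregate feedback. There are $n$ independent Gaussian arms, and the learner sees only the sum of the $k$ rewards it selects. If $n\to\infty$, $k/n\to\alpha\in(0,1)$, and $T/n\to\infty$, the minimax regret is $(c(\alpha)+o(1))\,n\sqrt{kT}$. The constant is the value of a one-arm control problem in which including the arm with probability $p$ produces information at rate $p(1-p)$. For all $n$, $k$, and $T$, we show that the regret has order $\min\{kT,(n-k)T,k\sqrt{(n-k)T}\}$, with no logarithmic factor.

Xu (2026) obtained the case $n=2k$ up to a factor $\sqrt{\log T}$, through a general conversion between stopped experiments and regret. We also sharpen that conversion. A stopped cost with an absolute target determines worst-prior Bayes regret within a factor of four at every horizon, without a measurable-selection hypothesis. The order of the original cost, even if known at every scale, does not determine the order of regret.

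## 1 Introduction

How much does a learner lose when it sees only the total of the rewards it collects? Let $\mathfrak R^\star_{n,k}(T)$ be the minimax regret for selecting $k$ of $n$ independent unit-variance Gaussian arms under this feedback. Xu (2026) introduced stopped experiments, related their cost to regret in both directions, and deduced

$$
\min\{kT,k^{3/2}\sqrt T\}\lesssim \mathfrak R^\star_{2k,k}(T)\lesssim\min\{kT,k^{3/2}\sqrt{T\log T}\}. \tag{1}
$$

We replace (1) by an asymptotic equality, find the exact order for all $n$ and $k$, and strengthen the conversion behind it.

**The leading constant.** Our main result, Theorem 4.2, states that

$$
\mathfrak R^\star_{n,k}(T)=\{c(\alpha)+o(1)\}\,n\sqrt{kT} \tag{2}
$$

when $n\to\infty$, $k/n\to\alpha\in(0,1)$, and $T/n\to\infty$. The ratio $T/n$ may diverge at any speed, and the worst case is taken over all mean vectors in $[0,1]^n$. The constant comes from a problem with a single arm. A controller chooses an inclusion probability $p$, which must equal $\alpha$ on average, and learns the arm's mean at rate $p(1-p)$. In particular, $\mathfrak R^\star_{2k,k}(T)/(k^{3/2}\sqrt T)$ converges. We have no closed form for its limit, but show that it lies between $1.05$ and $2.36$.

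**Every number of arms.** With $m=\min\{k,n-k\}$, Theorem 3.1 gives

$$
\mathfrak R^\star_{n,k}(T)\asymp\min\bigl\{mT,\ k\sqrt{(n-k)T}\bigr\}
$$

with explicit universal constants. Neither $\log T$ nor $\log(n/m)$ appears.

**One horizon on both sides.** Xu's general upper bound uses a uniform stopped cost. The lower bound uses a pointwise cost and takes the same form only at a calibrated horizon. The two meet at the level of polynomial exponents, under a selection hypothesis. Let $\mathsf K(\eta)$ be the worst-prior regret per unit probability of bringing posterior risk down to $\eta$. Theorem 2.3 shows that worst-prior Bayes regret satisfies

$$
\tfrac14\inf_{\eta>0}\{\eta T+\mathsf K(\eta)\}\le\mathfrak R^{\mathrm B}(T)\le\inf_{\eta>0}\{\eta T+\mathsf K(\eta)\}
$$

in every Borel problem and at every horizon. We also show that the selection hypothesis always holds.

**Why the arms decouple.** A standard lower bound for one arm reveals the means of all the others. An arm included in a fraction $p$ of the rounds is then learned at rate $p$, which is too generous for (2). We instead add a vanishing Gaussian perturbation to every mean and keep it hidden. The perturbation removes almost all the information carried by the average action in each time window. Only fluctuations around that average remain useful, and their variance is $p(1-p)$. Conversely, a randomized design attains this rate for almost all relevant arms at once.

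### 1.1 Related work

The closest work is Xu (2026). Its upper bound in (1) comes from the $\widetilde O(k\sqrt{nT})$ Hadamard-design algorithm of Rejwan and Mansour (2020). Phased elimination for linear bandits also gives the long-horizon upper rate up to logarithms (Lattimore and Szepesvári, 2020, Chapter 22). Section 2 reuses Xu's hitting argument and Bellman recursion with a different target. Restarting a truncated procedure at a price equal to cost over success probability goes back at least to Luby et al. (1993).

Adversarial combinatorial bandits are studied by Audibert et al. (2014), Cohen et al. (2017), Ito et al. (2019), and Bacchiocchi et al. (2026). The larger lower bounds in the last three papers use noise shared across arms, so they do not apply here.

The upper bound in Theorem 3.1 uses the information-ratio method of Russo and Van Roy (2016). We combine it with the square-root potential of Audibert and Bubeck (2009), in the Bayesian form of Lattimore and Szepesvári (2019), applied coordinatewise as in Bubeck and Sellke (2023). The added ingredient is a random matching that makes this analysis work with sums. The lower bound adapts Auer et al. (2002).

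Leading constants and diffusion limits for a fixed number of arms have a long history (Vogel, 1960; Kolnogorov, 2017; Kuang and Wager, 2024; Adusumilli, 2025). Singhvi et al. (2026) compute exact Bayes regret for high-dimensional bandits with random Gaussian actions. Our limit is minimax, and it concerns a fixed combinatorial action set.

Several ideas in Section 4 have classical sources. Imposing a cardinality constraint only in expectation is the relaxation of Whittle (1988). Learning the empirical distribution of the means follows Robbins (1951). The factor $p(1-p)$ arises when actions are centered to remove an unknown baseline (Greenewald et al., 2017; Krishnamurthy et al., 2018). Our localization stage is a form of successive accepts and rejects (Bubeck et al., 2013; Rejwan and Mansour, 2020).

## 2 Stopped costs at a common horizon

### 2.1 The cost of reaching a risk level

We use the repeated decision model of Xu (2026). The environment, action, and observation spaces are standard Borel. The gap $\Delta_\omega(a)\in[0,1]$ and the observation kernel are Borel, and policies are universally measurable. An environment $\omega\sim Q$ is drawn once. Write $Q_t$ for the posterior and put

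$$
r(Q)=\inf_a\mathbb E_Q\Delta_\omega(a),\qquad R_T=\sum_{t\le T}\Delta_\omega(A_t),\qquad \mathfrak R^{\mathrm B}(T)=\sup_Q\inf_\pi\mathbb E_Q^\pi R_T .
$$

**Definition 2.1** (Cost of a risk level). *Let $r(Q)>\eta>0$. An experiment is a policy with a bounded stopping time $N\ge1$ that does not exceed the first time at which $r(Q_t)\le\eta$. With $\mathsf M=\{r(Q_N)\le\eta\}$, define*

$$
\mathsf K_\eta(Q)=\inf_{\text{experiments}}\frac{\mathbb E_QR_N}{\mathbb P_Q(\mathsf M)},\qquad \mathsf K(\eta)=\sup_{Q:\,r(Q)>\eta}\mathsf K_\eta(Q).
$$

*A ratio with zero denominator is infinite, and an empty supremum is zero.*

For fixed $0<\gamma<\vartheta<1$, Xu calls $(Q,b)$ active if $\vartheta b<r(Q)\le b$. By monotone truncation, the stopped cost of that paper is $\mathsf{SC}_b(Q)=b\,\mathsf K_{\gamma b}(Q)$. Its supremum over active pairs in a window of scales is $\mathsf{SC}^{\mathrm{pt}}$. The value $\mathsf{SC}^{\mathrm{unif}}$ also requires the experiment to depend universally measurably on $(Q,b)$.

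Each round of an experiment has conditional expected gap greater than $\eta$. Hence, as in Xu (2026, Lemma 2.4),

$$
\mathbb ER_N\ge\eta\,\mathbb EN. \tag{3}
$$

**Lemma 2.2** (Selection is automatic). *On the set of triples $(Q,\eta,q)$ with $r(Q)>\eta$ and $\mathsf K_\eta(Q)<q<\infty$, there is a universally measurable choice of experiment with $\mathbb E_QR_N<q\,\mathbb P_Q(\mathsf M)$. Consequently $\mathsf{SC}^{\mathrm{pt}}=\mathsf{SC}^{\mathrm{unif}}$.*

*Proof.* We use the following facts (Bertsekas and Shreve, 1978, Lemma 7.30 and Propositions 7.27, 7.47, 7.48, 7.50). The posterior update $Q^{a,o}$ has a Borel version. Lower semianalytic functions are closed under sums, minima, partial infima, and integration against Borel kernels. They admit universally measurable near-minimizers.

Thus $r$ is lower semianalytic, the set $\{(Q,\eta):r(Q)\le\eta\}$ is analytic, and $h=-q\mathbf 1\{r(Q)\le\eta\}$ is lower semianalytic in $(Q,\eta,q)$. The same holds for

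$$
V_0=h,\qquad V_{l+1}(Q)=\min\Bigl\{h(Q),\ \inf_a\mathbb E_Q\bigl[\Delta_\omega(a)+V_l(Q^{a,O})\bigr]\Bigr\}.
$$

Here $V_l$ is the optimal value of $\mathbb E[R_N+h(Q_N)]$ over $0\le N\le l$. Continuing after a hit cannot help. Therefore, when $r(Q)>\eta$, we have $\mathsf K_\eta(Q)<q$ exactly when $V_l(Q)<-1/l$ for some $l$.

Choose the first such $l$ and a nonrandomized $1/l$-optimal rule, stopped at its first hit. Its value is negative, so it makes a query and satisfies the required inequality. For the last assertion, take $\eta=\gamma b$ and $q=(\mathsf{SC}^{\mathrm{pt}}+\epsilon)/b$. □

### 2.2 The two-sided bound

**Theorem 2.3** (Same-horizon characterization). *For every $T\ge1$,*

$$
\frac14\inf_{\eta>0}\{\eta T+\mathsf K(\eta)\}\le\mathfrak R^{\mathrm B}(T)\le\inf_{\eta>0}\{\eta T+\mathsf K(\eta)\}.
$$

*Proof.* Fix $\eta$ and a finite $q>\mathsf K(\eta)$. While the posterior risk exceeds $\eta$, run the experiment of Lemma 2.2 from the current posterior. For accounting, let the last experiment finish even if it passes the horizon. At most one experiment hits, so their total expected regret is at most $q$. Once the risk is at most $\eta$, repeat an action whose posterior expected gap is at most $\eta+\epsilon$. Letting $q\downarrow\mathsf K(\eta)$ and $\epsilon\downarrow0$ gives the upper bound.

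For the lower bound, let $R>\mathfrak R^{\mathrm B}(T)$ and $\eta=2R/T$. Given $Q$ with $r(Q)>\eta$, take a $T$-round policy with Bayes regret below $R$ and stop it at its first hit. By (3),

$$
R>\mathbb ER_N\ge\eta T\{1-\mathbb P(\mathsf M)\}.
$$

Thus $\mathbb P(\mathsf M)>1/2$ and $\mathsf K_\eta(Q)\le2R$. It follows that $\eta T+\mathsf K(\eta)\le4R$. □

The next example shows why the target had to change.

**Proposition 2.4** (Single-scale costs miss a logarithm). *There are two problems with the same active pairs such that, in both, $\sup_Q\mathsf{SC}_b(Q)\asymp_{\gamma,\vartheta}b$ at every scale $b\le1$ admitting an active prior. The first has $\mathfrak R^{\mathrm B}(T)\gtrsim\log T$, and the second has $\mathfrak R^{\mathrm B}(T)\le3$.*

*Proof.* Let $\omega,a\in[-1,1]$ and $\Delta_\omega(a)=(\omega-a)^2/4$. In the first problem every query returns $\omega+N(0,1)$. In the second it also returns $|\omega|$.

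At an active pair, play the prior mean for $N_0=\lceil1/(2\gamma b)\rceil$ rounds. This costs at most $1+1/(2\gamma)$. Comparison with the sample mean gives $\mathbb Er(Q_{N_0})\le\gamma b/2$, so a hit has probability at least $1/2$. Hence $\mathsf{SC}_b(Q)\lesssim_\gamma b$.

Conversely, the uniform prior on $\pm s$, with $s^2=\min\{4b,1\}$, is active. At a hit, the squared posterior mean of the sign is at least $1-\gamma/\vartheta$. Pinsker's inequality and the chain rule give, for the stopped history $H_N$,

$$
\tfrac12(1-\gamma/\vartheta)\mathbb P(\mathsf M)\le I(\omega;H_N)\le \tfrac12 s^2\,\mathbb EN\le2b\,\mathbb EN.
$$

Now (3) yields $\mathsf{SC}_b(Q)\gtrsim_{\gamma,\vartheta}b$.

In the first problem, use the prior density $\cos^2(\pi\omega/2)$, whose Fisher information is $\pi^2$. The van Trees inequality (Gill and Levit, 1995) bounds the squared error after $t$ observations below by $1/(t+\pi^2)$. In the second problem, play $|\omega|$ times the sign of the sample mean. The regret is at most $1+\sum_{t\ge1}\omega^2e^{-t\omega^2/2}\le3$. □

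## 3 Aggregate-feedback top-k bandits of every size

Let $1\le k<n$ and $m=\min\{k,n-k\}$. For a vector $\mu$, write $\mu(S)=\sum_{i\in S}\mu_i$. In round $t$, the learner selects a $k$-set $S_t$ and observes $Y_t\sim N(\mu(S_t),k)$. The minimax regret is

$$
\mathfrak R^\star_{n,k}(T)=\inf_\pi\sup_{\mu\in[0,1]^n}\mathbb E\sum_{t\le T}\Bigl\{\max_{|S|=k}\mu(S)-\mu(S_t)\Bigr\}.
$$

**Theorem 3.1** (Exact order). *For all $1\le k<n$ and $T\ge1$,*

$$
\frac1{42}\min\bigl\{mT,k\sqrt{(n-k)T}\bigr\}\le\mathfrak R^\star_{n,k}(T)\le\min\bigl\{mT,36k\sqrt{(n-k)T}\bigr\}.
$$

*Proof of the lower bound.* Let $Z$ be a uniform set of $s=\lceil m/2\rceil$ arms. If $k\le n/2$, put $\mu_i=\varepsilon\mathbf 1\{i\in Z\}$ and $B_t=S_t$. Otherwise put $\mu_i=1-\varepsilon\mathbf 1\{i\in Z\}$ and $B_t=S_t^c$. In both cases $|B_t|=m$, the gap is $\varepsilon(s-|B_t\cap Z|)$, and the observation is a known constant plus $\varepsilon|B_t\cap Z|+N(0,k)$. With that constant held fixed, the last formula defines a transcript law $\mathbb P_Z$ for sets $Z$ of any size.

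Write $Z=Z'\cup\{i\}$, where $Z'$ is a uniform $(s-1)$-set and $i$ is uniform among the other $n-s+1\ge3n/4$ arms. Let $N_i$ count the rounds with $i\in B_t$. On average over $i$,

$$
\mathbb E_{Z'}N_i\le\frac{4mT}{3n}\le\frac{2T}3,\qquad D_{\mathrm{KL}}(\mathbb P_{Z'}\|\mathbb P_Z)=\frac{\varepsilon^2}{2k}\mathbb E_{Z'}N_i\le\frac{2\varepsilon^2mT}{3kn}.
$$

Take $\varepsilon^2=\min\{1,kn/(12mT)\}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/6$. The average of $\mathbb E_ZN_i$ is therefore at most $5T/6$, and the Bayes regret is at least $\varepsilon sT/6\ge\varepsilon mT/12$. Finally use $mn\ge k(n-k)$ and $12\sqrt{12}<42$. □

*Proof of the upper bound.* Every gap is at most $m$. For the other bound it suffices to treat finitely supported priors. Indeed, on a finite parameter set, the risk vectors of randomized policies form a convex set, so separation identifies minimax and worst-prior regret. Pinsker's inequality makes regret Lipschitz in $\mu$, uniformly over policies, and finite nets then give the claim on $[0,1]^n$.

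We play rounds in pairs. Until the last step, all expectations refer to the current posterior. Let $z$ be the indicator vector of the optimal set $S^\star$, with fixed tie-breaking. Put

$$
p_i=\mathbb Ez_i,\qquad v_i=p_i(1-p_i),\qquad\Psi=\sum_i\sqrt{v_i}.
$$

Let $B$ consist of the $k$ largest coordinates of $\bar\mu=\mathbb E\mu$, and set $q_i=\mathbb P(i\in B\triangle S^\star)\ge v_i$. The sums of $q_i$ over $B$ and over $B^c$ have a common value $w$. If $w=0$, play $B$ at no cost. Otherwise put $\rho_i=q_i/w$.

*The design.* Draw each edge $(i,l)\in B\times B^c$ independently with probability $q_iq_l/(4w)$. Keep the drawn edges that meet no other drawn edge. They form a matching $\mathcal M$ with at most $k$ edges. Arm $i$ meets a drawn edge with probability at most $q_i/4$, so

$$
\pi_{il}:=\mathbb P\{(i,l)\in\mathcal M\}\ge\frac{q_iq_l}{8w}. \tag{4}
$$

Give the edges independent uniform signs $\sigma_e$. First play $B$ with the endpoints of the positive edges exchanged. Then play $B$ with those of the negative edges exchanged. With $d_{il}=\mu_l-\mu_i$, the two observations satisfy

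$$
Y-Y'=\sum_{e\in\mathcal M}\sigma_ed_e+N(0,2k).
$$

Let $\tau$ separate the values of $\bar\mu$ on $B$ and $B^c$. Relative to $B$, each play loses at most $\sum_iq_i|\bar\mu_i-\tau|=\bar\mu(B)-\langle p,\bar\mu\rangle$ in expectation. Its expected regret is therefore at most

$$
\mathbb E\langle z,\mu\rangle-\langle p,\bar\mu\rangle=\sum_j\operatorname{Cov}(z_j,\mu_j-\mu_\circ),\qquad\mu_\circ=\sum_{i\in B}\rho_i\mu_i. \tag{5}
$$

Subtracting $\mu_\circ$ is allowed because $\sum_jz_j=k$.

*The estimators.* Fix $j$ with $v_j>0$. On edges with $q_iq_l>0$, define

$$
f_{il}=\rho_i\mathbf 1\{l=j\}\quad\text{if }j\notin B,\qquad f_{il}=(\rho_i-\mathbf 1\{i=j\})\rho_l\quad\text{if }j\in B.
$$

In both cases $\sum_ef_ed_e=\mu_j-\mu_\circ$. By (4), $\sum_ef_e^2/\pi_e$ is at most $8/q_j$ in the first case and at most $(8/w)(1/\rho_j-1)\le8/q_j$ in the second. Put

$$
\phi_j=(Y-Y')\sum_{e\in\mathcal M}\sigma_ef_e/\pi_e .
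$$

The fourth moment of a Rademacher sum is at most three times its squared variance. Applying Cauchy–Schwarz conditionally on $\mathcal M$, and using $|d_e|\le1$, gives

$$
\mathbb E[\phi_j\mid\mu]=\mu_j-\mu_\circ,\qquad\mathbb E[\phi_j^2\mid\mu]\le(3k+2k)\frac8{q_j}\le\frac{40k}{v_j}.
$$

*The potential.* Let $g_1,g_0$ be the densities of the pair's design and observations given $z_j=1$ and $z_j=0$. Set $h_j=1-\int\sqrt{g_1g_0}$. Bayes' rule shows that the updated variance $v_j'$ satisfies $\mathbb E\sqrt{v_j'}=(1-h_j)\sqrt{v_j}$. Also,

$$
\operatorname{Cov}(z_j,\mu_j-\mu_\circ)=v_j\int\phi_j(g_1-g_0)\le v_j\sqrt{2h_j}\Bigl\{\int\phi_j^2(\sqrt{g_1}+\sqrt{g_0})^2\Bigr\}^{1/2}\le\sqrt{320kv_jh_j}.
$$

By Cauchy–Schwarz, (5) is at most $\{320k\,\Psi(\Psi-\mathbb E\Psi')\}^{1/2}$, where $\Psi'$ is the updated potential.

The potential is a nonnegative supermartingale. By concavity, its initial value is at most $\sqrt{k(n-k)}$. Summing over pairs and applying Cauchy–Schwarz again bounds the regret by

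$$
2\sqrt{320k\lceil T/2\rceil}\,\sqrt{k(n-k)}\le36k\sqrt{(n-k)T}.\qquad\square
$$

## 4 The leading constant

### 4.1 A one-arm control problem

Write $\chi(p)=p(1-p)$. Let $x\sim\nu$, where $\nu$ is a law on $\mathbb R$ with finite mean. For $a\in(0,1)$, put $\operatorname{top}_a(\nu)=\int_{1-a}^1F_\nu^{-1}(u)\,du$. This is the reward of an oracle that knows $x$ and includes the arm with overall probability $a$.

**Definition 4.1** (Scalar rules). *A rule has deterministic stage lengths $w_1,\dots,w_J>0$ with sum one. At stage $j$ it chooses $p_j\in[0,1]$ as a Borel function of an independent seed and its earlier observations. It then observes*

$$
Z_j=x\sqrt{w_j\chi(p_j)}+\xi_j,\qquad\xi_j\overset{\mathrm{iid}}\sim N(0,1).
$$

*Its reward is $\operatorname{Rew}_\nu=\sum_jw_j\mathbb E[xp_j]$. It is feasible for $(\nu,a)$ if $\mathbb Ep_j=a$ for every $j$. Define*

$$
\mathsf v_a(\nu)=\operatorname{top}_a(\nu)-\sup_{\text{feasible rules}}\operatorname{Rew}_\nu,\qquad c(a)=\sup_{\nu\text{ of bounded support}}\mathsf v_a(\nu).
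$$

**Theorem 4.2** (Exact minimax asymptotics). *Let $\alpha\in(0,1)$. Along every sequence with $n\to\infty$, $k/n\to\alpha$, and $T/n\to\infty$,*

$$
\frac{\mathfrak R^\star_{n,k}(T)}{n\sqrt{kT}}\longrightarrow c(\alpha).
$$

Together with Theorem 3.1, this gives $c(\alpha)\asymp\sqrt{\alpha(1-\alpha)}$.

A rule can equivalently watch the path $X(s)=xs+W(s)$, with $W$ a standard Brownian motion, and choose $p_j$ after reading it up to time $\sum_{l<j}w_l\chi(p_l)$. The variables $Z_j$ are then standardized increments. The Brownian bridges between the endpoints do not involve $x$, so they can be generated from the seed. We use both descriptions.

### 4.2 Properties of the scalar value

Call a rule *$\eta$-relaxed* for $(\nu,a)$ if it may read the path up to time $\eta+\sum_{l<j}w_l\chi(p_l)$ before choosing $p_j$, and if $\sum_jw_j|\mathbb Ep_j-a|\le\eta$.

**Lemma 4.3** (Relaxed rules gain little). *Every $\eta$-relaxed rule satisfies*

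$$
\operatorname{Rew}_\nu\le\operatorname{top}_a(\nu)-\mathsf v_a(\nu)+5\eta\,\mathbb E|x|/\chi(a)^2 .
$$

*Proof.* Let $a_j=\mathbb Ep_j$. If $a_j\ge a$, put $p_j'=p_ja/a_j$. Otherwise put $1-p_j'=(1-p_j)(1-a)/(1-a_j)$. Then $\mathbb Ep_j'=a$, and $\sum_jw_j|p_j'-p_j|\le\eta/\chi(a)$ on every path. Since $\chi$ is 1-Lipschitz, playing $p_j'$ loses at most $\eta/\chi(a)$ of reading time.

Let $w_0=2\eta/\chi(a)^2$. The claim is trivial if $w_0\ge1$. Otherwise insert an initial stage of length $w_0$ with $p=a$. It supplies reading time $2\eta/\chi(a)\ge\eta+\eta/\chi(a)$, so every $p_j$, and hence every $p_j'$, can be computed when needed. Delete a total length $w_0$ from the end. The resulting rule is feasible, and the reward has changed by at most $\{\eta/\chi(a)+2w_0\}\mathbb E|x|$. □

The value $\mathsf v_a(\nu)$ is invariant under translations of $\nu$. If $\nu(x>0)\le a\le\nu(x\ge0)$, then $\operatorname{top}_a(\nu)=\mathbb Ex_+$, and every rule satisfies

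$$
\operatorname{top}_a(\nu)-\operatorname{Rew}_\nu=\sum_jw_j\mathbb E[x_+(1-p_j)+x_-p_j]. \tag{6}
$$

**Proposition 4.4** (Numerical bounds). *With $H$ the binary entropy in nats, $c(a)\le\sqrt{2H(a)}$. Moreover, $c(1/2)\ge0.529$. Hence $1.05\le2c(1/2)\le2.36$.*

*Proof.* Let $|x|\le L$. Couple $x$ with $z\in\{0,1\}$ so that $\mathbb Ez=a$ and $\mathbb E[xz]=\operatorname{top}_a(\nu)$. Use $J$ equal stages and $p_j=\mathbb P(z=1\mid Z_{<j})$. This rule is feasible, and it falls short of the oracle by $J^{-1}\sum_j\mathbb Eg_j$, where $g_j=\operatorname{Cov}(x,z\mid Z_{<j})$.

Given the past, $Z_j$ is sub-Gaussian with variance proxy $1+L^2/J$, and its conditional mean given $z$ has variance $g_j^2/J$. The variational formula for relative entropy yields

$$
I(z;Z_j\mid Z_{<j})\ge\frac{\mathbb Eg_j^2}{2(J+L^2)}.
$$

These informations sum to at most $H(a)$. Apply Cauchy–Schwarz and let $J\to\infty$.

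For the lower bound, take $x$ uniform on $\pm5/2$. By stage time $t$, a rule has read at most $t/4$ of the path. Equation (6) and the optimal test of the sign give

$$
c(1/2)\ge\frac52\int_0^1\Phi\bigl(-\tfrac54\sqrt t\bigr)\,dt=\frac52\Bigl\{\Phi(-s)+\frac{\Phi(s)-1/2-s\Phi'(s)}{s^2}\Bigr\}_{s=5/4}>0.529,
$$

where $\Phi$ is the standard normal distribution function. □

The upper bound in Theorem 4.2 first removes arms that are clearly good or clearly bad. This changes the fraction to be selected, so we need the following comparison.

**Lemma 4.5** (Subpopulations are no harder). *For $a,\alpha\in(0,1)$ and every $\nu$ with finite mean,*

$$
\mathsf v_a(\nu)\le\bar c(a):=c(\alpha)\max\Bigl\{\frac a\alpha,\frac{1-a}{1-\alpha}\Bigr\}.
$$

*Proof.* Translate $\nu$ so that $\nu(x>0)\le a\le\nu(x\ge0)$. Let $\nu^L$ be the law of $x$ clipped to $[-L,L]$. Put

$$
\beta=\min\Bigl\{\frac\alpha a,\frac{1-\alpha}{1-a}\Bigr\},\qquad\beta_+=\alpha-\beta a,\qquad\beta_-=1-\alpha-\beta(1-a).
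$$

Equation (6) applies at level $\alpha$ to the bounded law $\beta\nu^L+\beta_+\delta_L+\beta_-\delta_{-L}$. Choose a rule that is feasible for this law and makes (6) at most $c(\alpha)+1/L$. Feasibility reads

$$
\beta(\mathbb E_{\nu^L}p_j-a)=\beta_+(1-\mathbb E_{\delta_L}p_j)-\beta_-\mathbb E_{\delta_{-L}}p_j .
$$

Each term on the right, multiplied by $L$, is a nonnegative contribution to (6). Hence $\sum_jw_j|\mathbb E_{\nu^L}p_j-a|=O(1/L)$.

Replacing $\nu^L$ by $\nu$ changes $\mathbb Ep_j$ by at most $\nu(|x|>L)$. It changes the right side of (6) by at most $\mathbb E[|x|;|x|>L]$. As $L\to\infty$, the rule is therefore $o(1)$-relaxed for $(\nu,a)$, with reward at least $\operatorname{top}_a(\nu)-c(\alpha)/\beta-o(1)$. Apply Lemma 4.3. □

### 4.3 Every policy induces a scalar rule

Rescale the bandit by $\theta=\sqrt{T/k}\,\mu$ and $y_t=Y_t/\sqrt k$. With $A_t$ the indicator vector of $S_t$,

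$$
y_t=T^{-1/2}\langle A_t,\theta\rangle+\xi_t,\qquad\xi_t\sim N(0,1). \tag{7}
$$

From now on, gaps are measured in units of $\theta$. The *normalized regret* is the sum of these gaps divided by $nT$. It equals the original regret divided by $n\sqrt{kT}$. Adding a known constant to every coordinate of $\theta$ does not change the problem.

*Proof of the lower bound in Theorem 4.2.* Fix a law $\nu$ of bounded support, an integer $J$, and an arbitrary policy for each $n$. Center the parameter cube at the origin, and use the prior

$$
\theta=x+\delta g,\qquad x\sim\nu^{\otimes n},\quad g\sim N(0,I_n),\quad\delta=n^{-1/4},
$$

with $x$ and $g$ independent. Because $T/k\to\infty$, for large $n$ the vector $\theta$ leaves the cube only if $\delta\|g\|_\infty>1$. This event has probability at most $2ne^{-\sqrt n/2}$. The normalized regret is at most $\|\theta\|_1/n$, which is bounded in $L^2$, so the event contributes $o(1)$.

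By the law of large numbers and $\delta\to0$, the policy's worst-case normalized regret is thus at least

$$
\operatorname{top}_\alpha(\nu)-\frac1{nT}\sum_{t\le T}\mathbb E\langle A_t,x\rangle-o(1). \tag{8}
$$

*Information about one coordinate.* Put

$$
a_t=A_t/\sqrt T,\qquad G_t=\sum_{s\le t}a_sa_s^\top,\qquad b_t=\sum_{s\le t}a_sy_s,\qquad P_t=(I+\delta^2G_t)^{-1}.
$$

Actions depend only on the policy's seed and past observations. Hence, given $x$ and the history through round $t$, the vector $\theta$ is Gaussian with mean $P_t(x+\delta^2b_t)$ and covariance $\delta^2P_t$. Given $x$ and the past,

$$
y_t\sim N\bigl(\langle P_{t-1}a_t,x+\delta^2b_{t-1}\rangle,\ \sigma_t^2\bigr),\qquad\sigma_t^2=1+\delta^2a_t^\top P_{t-1}a_t. \tag{9}
$$

Let $u_t=P_{t-1}a_t/\sigma_t$. If all coordinates of $x$ except $x_i$ are known, then $y_t$ is equivalent to one draw from $N(u_{t,i}x_i,1)$. The Sherman–Morrison formula gives $P_{t-1}-P_t=\delta^2u_tu_t^\top$. Therefore

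$$
\sum_{s\le t}u_{s,i}^2=\delta^{-2}(I-P_t)_{ii}. \tag{10}
$$

*Removing the average actions.* Divide the horizon into $J$ consecutive windows with endpoints $t_j$ and relative lengths $w_j\le2/J$. Let $\bar A_j$ be the average action in window $j$. Since the actions have entries in $\{0,1\}$,

$$
G_{t_j}=C_j+\sum_{l\le j}w_l\bar A_l\bar A_l^\top,\qquad C_j\succeq0,\qquad(C_j)_{ii}=\sum_{l\le j}w_l\chi(\bar A_{l,i}).
$$

The matrix $E_j=\delta^{-2}\{(I+\delta^2C_j)^{-1}-P_{t_j}\}$ is positive semidefinite. It has rank at most $J$ and norm at most $\delta^{-2}$, so its trace is at most $J\sqrt n$. Moreover,

$$
\delta^{-2}(I-P_{t_j})=C_j(I+\delta^2C_j)^{-1}+E_j\preceq C_j+E_j .
$$

Call arm $i$ exceptional if $(E_j)_{ii}>1/J$ for some $j$. On every transcript there are at most $J^3\sqrt n$ exceptional arms. By (10), every other arm satisfies

$$
\sum_{s\le t_j}u_{s,i}^2\le\frac2J+\sum_{l<j}w_l\chi(\bar A_{l,i})\qquad\text{for all }j. \tag{11}
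$$

*The scalar rule.* The seed contains a uniform index $i$, independent draws from $\nu$ for the coordinates other than $i$, and the policy's randomness. The unknown scalar plays the role of $x_i$. The rule simulates the bandit through (9). To produce a draw from $N(u_{t,i}x_i,1)$, it reads the next increment of $X$ of length $u_{t,i}^2$ and divides by $u_{t,i}$. If $u_{t,i}=0$, it uses the seed instead.

If this simulation is run to the end, $x$ and the transcript have their true joint law for every value of $i$. They are therefore independent of $i$, and $i$ is exceptional with probability at most $J^3/\sqrt n$.

At stage $j$, the rule simulates window $j$ and chooses $p_j=\bar A_{j,i}$. If this would require reading beyond $2/J+\sum_{l<j}w_l\chi(p_l)$, it instead chooses $\alpha$ at this and all later stages. By (11), this happens only when $i$ is exceptional. Since $\mathbb E\bar A_{j,i}=k/n$, the rule is $(2/J)$-relaxed for $(\nu,\alpha)$ when $n$ is large. Its reward is $(nT)^{-1}\sum_t\mathbb E\langle A_t,x\rangle+o(1)$.

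Lemma 4.3 now bounds (8) below by $\mathsf v_\alpha(\nu)-O_{\nu,\alpha}(1/J)-o(1)$. All errors are uniform over policies. Let $n\to\infty$, then $J\to\infty$, and take the supremum over $\nu$. □

### 4.4 Scalar rules can be run in parallel

A *state* is a pair $(F,U)$ of disjoint sets, the fixed and the undecided arms, with $|F|\le k\le|F|+|U|$. A *completion* is a $k$-set $S$ with $F\subset S\subset F\cup U$. Let $\bar\theta_U$ be the average of $\theta$ over $U$, and put

$$
\mathsf D(U)=\frac1n\sum_{i\in U}(\theta_i-\bar\theta_U)^2,\qquad\mathsf D(\varnothing)=0.
$$

By Cauchy–Schwarz, any two completions satisfy

$$
|\theta(S)-\theta(S')|\le\sqrt{n\,|S\triangle S'|\,\mathsf D(U)}\le n\sqrt{\mathsf D(U)}. \tag{12}
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 4.6** (Localization). *For every $\epsilon\in(0,1)$ there is $M<\infty$ with the following property. For all $n,k,T$, some procedure uses at most $\epsilon T$ rounds and returns a state $(F,U)$ such that, for every $\theta\in[0,\sqrt{T/k}]^n$:*

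1. *its expected normalized regret is at most $\epsilon$;*
2. *the best completion has expected gap at most $\epsilon n$;*
3. *$\mathbb E\mathsf D(U)\le M$.*

**Lemma 4.7** (Parallel implementation). *Fix $M<\infty$, $\epsilon>0$, and a sequence as in Theorem 4.2. For all large $n$ and every state $(F,U)$, some $T$-round policy plays only completions and has the following guarantee. Whenever $\mathsf D(U)\le M$, its expected normalized regret relative to the best completion is at most $c(\alpha)+\epsilon$.*

*Proof of the upper bound in Theorem 4.2.* Run the procedure of Lemma 4.6. Then run the policy of Lemma 4.7, with $M'=M^2/\epsilon^2$ in place of $M$, until the horizon. Ending that policy early cannot increase its regret. By (12), the event $\{\mathsf D(U)>M'\}$ contributes at most

$$
\mathbb E\bigl[\sqrt{\mathsf D(U)};\ \mathsf D(U)>M'\bigr]\le M/\sqrt{M'}=\epsilon .
$$

The total normalized regret is therefore at most $c(\alpha)+4\epsilon$, uniformly in $\theta$. □

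## 5 Discussion

Theorem 4.2 identifies what aggregate feedback costs when many arms are selected. Each arm behaves as though it were observed separately, at information rate $p(1-p)/k$ per round. An arm that is almost always selected is therefore learned as slowly as one that is almost never selected. The lower bound shows that no adaptive correlation among the selected sets improves on this at leading order.

Three questions remain open. The constant $c(\alpha)$ is characterized variationally, and Proposition 4.4 only brackets its value. The order is known for all parameters, but the leading constant is not determined when $T\asymp n$ or when $m/n\to0$. Finally, both upper bounds use existence arguments, through minimax duality in Section 3 and compactness in Appendix B. We make no claim about their computational efficiency.

## A Proof of the localization lemma

Let $L\ge1$ be a large constant, and put $\Delta_r=2^{-r}\sqrt{T/k}$. In this appendix $C$ denotes universal constants. Start from $(F_0,U_0)=(\varnothing,[n])$. At phase $r$, set

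$$
\kappa=k-|F_r|,\qquad u=|U_r|,\qquad m_r=\min\{\kappa,u-\kappa\}.
$$

If $\Delta_r<L$, return the current state. Otherwise, if $m_r<n\Delta_r^{-7/6}$, return $(S,\varnothing)$ for any completion $S$. In the remaining case, estimate and update as follows.

**Estimation.** Play $N_r=\lceil2nT\Delta_r^{-4/3}/m_r\rceil$ independent pairs of independent uniform completions. On $U_r$, the indicator of a uniform completion has covariance $\lambda(I-\mathbf 1\mathbf 1^\top/u)$, where

$$
\lambda=\frac{\kappa(u-\kappa)}{u(u-1)}\ge\frac{m_r}{2n}.
$$

For a pair $A,A'$ with observations $y,y'$, the statistic

$$
\zeta_i=\sqrt T\,(y-y')(A_i-A_i')/(2\lambda)
$$

has mean $\theta_i-\bar\theta_{U_r}$. Let $\widehat\theta_i$ be its average over the pairs, and let $e_i$ be the error of that average.

Given its support, $A-A'$ is a uniform balanced sign vector. It can be generated from a uniform perfect matching of the support and independent signs on the edges. Given the matching, $y-y'$ is an $N(0,2)$ variable plus a Rademacher sum of at most $k$ terms, each of size at most $k^{-1/2}$. Its conditional fourth moment is therefore at most $C$.

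Since $\mathbb P(A_i\ne A_i')\le2\lambda$, it follows that $\mathbb E\zeta_i^2\le CT/\lambda$ and $\mathbb E\zeta_i^4\le CT^2/\lambda^3$. Also $N_r\lambda\ge T\Delta_r^{-4/3}\ge1$. Conditionally on earlier phases,

$$
\mathbb Ee_i^4\le\frac{CT^2}{(N_r\lambda)^2}+\frac{CT^2}{(N_r\lambda)^3}\le C\Delta_r^{8/3}. \tag{13}
$$

Put $d_r=\sum_{i\in U_r}(|e_i|-\Delta_r/8)_+$, and let $d$ be the sum of $d_r$ over the phases that are run. The inequality $(s-t)_+\le s^4/t^3$ for $s\ge0$, $t>0$, together with (13), gives

$$
\mathbb Ed\le Cn\sum_{r:\,\Delta_r\ge L}\Delta_r^{-1/3}\le CnL^{-1/3}. \tag{14}
$$

**Update.** Let $\widehat S\subset U_r$ consist of $\kappa$ arms with the largest estimates, and let $\widehat\tau$ be the smallest estimate in $\widehat S$. Fix the arms with $\widehat\theta_i>\widehat\tau+\Delta_r/4$, and discard those with $\widehat\theta_i<\widehat\tau-\Delta_r/4$. The result is a state, because $F_r\cup\widehat S$ completes it. Every arm that remains undecided satisfies

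$$
|\theta_i-\bar\theta_{U_r}-\widehat\tau|\le\Delta_r/4+|e_i|. \tag{15}
$$

The update lowers the value of the best completion by at most $d_r$. To see this, let $S^\circ$ be the best $\kappa$-subset of $U_r$. Pair each $i\in S^\circ\setminus\widehat S$ with a distinct $l\in\widehat S\setminus S^\circ$. Exchange the pairs in which $i$ is discarded or $l$ is fixed. This produces a completion of the new state. Each exchanged pair has $\widehat\theta_l-\widehat\theta_i>\Delta_r/4$, so

$$
\theta_i-\theta_l\le(|e_i|-\Delta_r/8)_++(|e_l|-\Delta_r/8)_+ .
$$

Thus, at every phase, the best completion has gap at most $d$.

At every phase there is also a center $c_r$ with $\sum_{i\in U_r}(|\theta_i-c_r|-\Delta_r)_+\le d$. For $r=0$ this follows from the range of $\theta$, and for later phases it follows from (15). Two completions differ in at most $2m_r$ arms. Hence every completion at phase $r$ has gap at most

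$$
2m_r\Delta_r+2d. \tag{16}
$$

**Totals.** A phase uses $2N_r\le6nT\Delta_r^{-4/3}/m_r\le6T\Delta_r^{-1/6}$ rounds. The total is at most $CL^{-1/6}T$, which is below $\epsilon T$ for large $L$. By (14) and (16), the expected normalized regret is at most

$$
12\sum_{r:\,\Delta_r\ge L}\Delta_r^{-1/3}+2\,\mathbb Ed/n\le CL^{-1/3}.
$$

Under either stopping rule, the best completion of the returned state has gap at most $2nL^{-1/6}+2d$. Choosing $L$ large proves the first two claims.

For the third, $\mathsf D(U)=0$ under the second stopping rule. If the first rule applies at $r=0$, then $\mathsf D(U)\le L^2$. Otherwise the last phase run is the one with $L\le\Delta_r<2L$, and (13) and (15) give $\mathbb E\mathsf D(U)\le CL^2$. □

## B Proof of the parallel implementation lemma

Fix a small $\eta\in(0,1/4)$. In this appendix, the constants $c,C$ and those in $O(\cdot)$ may depend on $\eta,M,\alpha$. All estimates are uniform over states and over $\theta$ with $\mathsf D(U)\le M$.

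Let $\kappa=k-|F|$. If $\min\{\kappa,|U|-\kappa\}\le3\eta n$, play any completion. By (12), its normalized regret relative to the best completion is at most $\sqrt{6\eta M}$. Assume from now on that this minimum exceeds $3\eta n$.

### B.1 A buffer for the cardinality constraint

Put $b=\lceil\eta n\rceil$, and choose any $B\subset U$ with $|B|=2b$. Let $V=U\setminus B$, $u=|V|$, and $a=(\kappa-b)/u$. For large $n$,

$$
\eta n\le ua\le k-\eta n\le\alpha n,\qquad\eta n\le u(1-a)\le n-k-\eta n\le(1-\alpha)n .
$$

Consequently $a\in[\eta,1-\eta]$ and

$$
u\,\bar c(a)\le n\,c(\alpha). \tag{17}
$$

Measure the means from the buffer average by setting $x_i=\theta_i-\bar\theta_B$. The policy does not need to know this average. Since $2b(\bar\theta_B-\bar\theta_U)^2\le Mn$,

$$
\sum_{i\in B}x_i=0,\qquad\sum_{i\in B}x_i^2\le Mn,\qquad\sum_{i\in U}x_i^2\le Mn\Bigl(1+\frac1{2\eta}\Bigr).
$$

The empirical law $\nu$ of $(x_i)_{i\in V}$ therefore lies in $\mathcal K=\{\nu:\int x^2\,d\nu\le M/\eta^2\}$. This set is compact in the Wasserstein distance $\mathcal W_1$.

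Put $\rho=2\sqrt{\eta M}$, so that $\sum_{i\in B}|x_i|\le\rho n$ for large $n$. At most $b$ exchanges turn any completion into one with exactly $b$ buffer arms. By (12), they change its value by at most $\rho n$. Every completion $S$ thus satisfies

$$
x(S\cap U)\le u\operatorname{top}_a(\nu)+2\rho n. \tag{18}
$$

### B.2 An ideal experiment with separate observations

Call a rule *good* for $(\nu,a)$ if

$$
\max_j|\mathbb E_\nu p_j-a|<\eta/4,\qquad\operatorname{top}_a(\nu)-\operatorname{Rew}_\nu<\bar c(a)+\eta .
$$

By Lemma 4.5, each point of $\mathcal K\times[\eta,1-\eta]$ has a good rule.

A rule reads at most $1/4$ of the Brownian path, so Pinsker's inequality shows that $x\mapsto\mathbb E_{\delta_x}p_j$ is continuous. Hence $\mathbb E_\nu p_j$ and $\operatorname{Rew}_\nu$ are $\mathcal W_1$-continuous in $\nu$. The functions $\operatorname{top}_a(\nu)$ and $\bar c(a)$ are continuous as well. Each rule is therefore good on an open set.

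Compactness gives a finite family of rules and a Lebesgue number $\lambda>0$. For every $(\widehat\nu,a)$, some member of the family is good for all $(\nu,a)$ with $\nu\in\mathcal K$ and $\mathcal W_1(\nu,\widehat\nu)<\lambda$.

In the ideal experiment, a stage of length $w$ with probabilities $p\in[0,1]^V$ returns

$$
Z\sim N(\Lambda^{1/2}x_V,I_u),\qquad\Lambda=w\operatorname{diag}\{\chi(p_i)\}_{i\in V}. \tag{19}
$$

Begin with a pilot stage with $w=\eta$ and $p_i=a$. The empirical distribution function of its observations has mean $G_{\nu,a}$, the distribution function of $\sqrt{\eta\chi(a)}\,x+\xi$ for independent $x\sim\nu$ and $\xi\sim N(0,1)$.

The map $(\nu,a)\mapsto G_{\nu,a}$ is continuous in the supremum norm. For fixed $a$ it is injective, because the Gaussian characteristic function has no zeros. By compactness there is $\lambda'>0$ such that, uniformly in $a$,

$$
\|G_{\nu,a}-G_{\nu',a}\|_\infty<\lambda'\quad\Longrightarrow\quad\mathcal W_1(\nu,\nu')<\lambda .
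$$

Hoeffding's inequality at finitely many quantiles puts the empirical distribution function within $\lambda'/4$ of $G_{\nu,a}$, outside probability $Ce^{-cn}$. Take $\widehat\nu$ to give the closest element of a finite $\lambda'/4$-net of $\{G_{\nu',a}:\nu'\in\mathcal K\}$. The rule associated with $(\widehat\nu,a)$ is then good for $(\nu,a)$, outside that probability.

Next run the selected rule on every arm of $V$, with independent seeds and fresh observations. Write $p_j=(p_{j,i})_{i\in V}$ for the probabilities at stage $j$. Abort before that stage if

$$
\Bigl|\sum_{i\in V}p_{j,i}-ua\Bigr|>b/2. \tag{20}
$$

Let $\mathcal G$ be the event that no abort occurs and

$$
\sum_jw_j\langle p_j,x_V\rangle\ge u\{\operatorname{top}_a(\nu)-\bar c(a)-2\eta\}. \tag{21}
$$

Given the pilot, the arms evolve independently. The sums in (20) and (21) have conditional means $u\,\mathbb E_\nu p_j$ and $u\operatorname{Rew}_\nu$. Since $\sum_{i\in V}x_i^2=O(n)$, Hoeffding's inequality gives

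$$
\mathbb P_{\mathrm{ideal}}(\mathcal G^c)\le Ce^{-cn}. \tag{22}
$$

### B.3 Simulating a stage from sums

The actual policy follows the same steps, but it produces each vector $Z$ from $N=\lceil wT\rceil$ bandit rounds. Only finitely many lengths $w$ occur, so $N/n\to\infty$ uniformly. After an abort, the policy repeats a fixed completion. We analyze the complete schedule, since truncating it at $T$ rounds can only reduce regret.

Condition on the history before a stage that is not aborted. Draw a fresh uniform ordering of the buffer. In each round, draw $\widetilde A_t\in\{0,1\}^V$ with independent Bernoulli$(p_i)$ coordinates, and put $L_t=\kappa-\sum_i\widetilde A_{t,i}$. If $0\le L_t\le2b$, play $F$, the arms marked by $\widetilde A_t$, and the first $L_t$ buffer arms. Otherwise play a fixed completion. Because (20) fails, $\mathbb EL_t\in[b/2,3b/2]$. The second case therefore has probability at most $2e^{-\eta^2n/2}$.

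Let $h_0$ be the sum of $x_i$ over the first $\lfloor\mathbb EL_t\rfloor$ buffer arms. It is constant during the stage. Define $h_t$ by

$$
x(S_t\cap U)=\langle\widetilde A_t,x_V\rangle+h_0+h_t .
$$

In the first case, $h_t$ is, up to sign, a sum of $|L_t-\lfloor\mathbb EL_t\rfloor|$ draws without replacement from the buffer. The buffer values have mean zero and mean square $O(1)$. In the second case, $|h_t|=O(n)$. Since $\operatorname{Var}L_t\le n/4$,

$$
\mathbb Eh_t^2=O(\sqrt n). \tag{23}
$$

Let $\mathbf X$ be the $N\times u$ matrix with rows $T^{-1/2}(\widetilde A_t-\bar A)^\top$, where $\bar A$ is the stage average of $\widetilde A_t$. Put $\widehat\Lambda=\mathbf X^\top\mathbf X$. The columns of $\mathbf X$ are orthogonal to $\mathbf 1$, and $N>u$. A measurable polar decomposition therefore gives

$$
\mathbf X=\mathbf O\widehat\Lambda^{1/2},\qquad\mathbf O^\top\mathbf O=I_u,\qquad\mathbf O^\top\mathbf 1=0 .
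$$

The policy sets $Z=\mathbf O^\top y$, where $y$ collects the observations of the stage. All terms of (7) that are constant during the stage vanish. With $h=(h_1,\dots,h_N)$,

$$
Z=\widehat\Lambda^{1/2}x_V+T^{-1/2}\mathbf O^\top h+\mathbf O^\top\xi .
$$

Given the design and the buffer ordering, the last term is exactly $N(0,I_u)$.

For $N$ independent, identically distributed, centered 1-sub-Gaussian vectors in $\mathbb R^u$, the empirical second-moment matrix has expected operator-norm error $O(\sqrt{u/N}+u/N)$ (Wainwright, 2019, Theorem 6.5). Apply this to $\widetilde A_t-p$, and use $\mathbb E\|\bar A-p\|^2\le u/N$. The result is

$$
\mathbb E\|\widehat\Lambda-\Lambda\|_{\mathrm{op}}=O(\sqrt{n/T}).
$$

Positive semidefinite matrices also satisfy $\|\widehat\Lambda^{1/2}-\Lambda^{1/2}\|_{\mathrm{op}}^2\le\|\widehat\Lambda-\Lambda\|_{\mathrm{op}}$ (Bhatia, 1997, Theorem X.1.1). By convexity and (23), the relative entropy of the law of $Z$ with respect to (19) is at most

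$$
\mathbb E\|\widehat\Lambda-\Lambda\|_{\mathrm{op}}\,\|x_V\|^2+T^{-1}\mathbb E\|h\|^2=O\bigl(n\sqrt{n/T}+\sqrt n\bigr)=o(n).
$$

This bound is uniform in the past, and the number of stages is bounded. By the chain rule, the actual law of the scalar seeds and the vectors $Z$ has relative entropy $o(n)$ with respect to the ideal law. The event $\mathcal G$ is determined by these variables. Data processing and (22) give

$$
\mathbb P_{\mathrm{actual}}(\mathcal G^c)\le\frac{o(n)+\log2}{cn-\log C}=o(1). \tag{24}
$$

### B.4 Regret

Let $\gamma_j$ be the expected one-round regret in stage $j$, relative to the best completion and conditional on the history before that stage. By (12), $0\le\gamma_j\le n\sqrt M$. If no abort has occurred, (18) and the bound on the buffer give

$$
\gamma_j\le u\operatorname{top}_a(\nu)-\langle p_j,x_V\rangle+3\rho n+o(n).
$$

On $\mathcal G$, equations (17) and (21) then imply

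$$
\sum_jw_j\gamma_j\le n\{c(\alpha)+2\eta+3\rho+o(1)\}.
$$

The pilot contributes normalized regret at most $\eta\sqrt M+o(1)$. Rounding the stage lengths contributes $o(1)$, and so does $\mathcal G^c$ by (24). The expected normalized regret is therefore at most

$$
c(\alpha)+2\eta+\eta\sqrt M+6\sqrt{\eta M}+o(1).
$$

Choosing $\eta$ small proves Lemma 4.7. □
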